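# Adaptively Weighted Metrics for Exact Tensor Completion without Incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the completion of an $n\times\cdots\times n$ tensor of order $d\ge3$ and multilinear rank at most $r$ from uniformly random entries. Beyond rank one, the polynomial-time methods known to recover such a tensor from about $n^{d/2}$ entries assume incoherence, together with orthogonality or good conditioning. We remove these assumptions by using a metric that reweights the slices of the tensor and is recomputed in every iteration. With $\mathrm{poly}(r)\,n^{d/2}$ entries, the iteration converges linearly on 99% of the slices, with any prescribed contraction factor, for all tensors of rank at most $r$ simultaneously. If the factors are in general position, or merely span no sparse vectors, then a rational tensor is recovered exactly in polynomial time. The sample size contains no logarithm and does not depend on coherence, condition number or accuracy. The same iteration gives exact recovery below $n^{d/2}$ entries in subexponential time.

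## 1 Introduction

We consider the recovery of a tensor $T:[n]^d\to\mathbb R$, of fixed order $d\ge3$, from the entries
$$T(\omega),\qquad \omega\in\Omega .$$
Each position belongs to $\Omega$ independently with probability $p$, and $m=pn^d$ is the expected sample size. Let $\mathcal U_l(T)\subset\mathbb R^n$ be the column space of the mode-$l$ unfolding of $T$. Throughout, $\operatorname{rank}T=\max_l\dim\mathcal U_l(T)$. This is at most the CP rank, so the results also cover tensors of CP rank $r$.

Barak and Moitra [2] showed that about $n^{3/2}$ entries suffice to approximate a bounded low-rank tensor of order three in polynomial time. They tied this exponent to the refutation of random XOR formulas. Exact recovery from $n^{d/2}\operatorname{polylog}n$ entries has been proved for orthogonal components [3, 4], for robustly independent components [5], and for well-conditioned unfoldings [6, 7, 8]. Some of these results are stated only for $d=3$. All of them assume incoherence, which remains the standard hypothesis in recent work [9]. Rank one is an exception, since it reduces to linear equations [10]. Yet a generic tensor of bounded rank is determined by $O(n\log n)$ random entries, however coherent it is [11].

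The closest result without incoherence concerns matrices. Kelner, Li, Liu, Sidford and Tian [12] complete 99% of the rows and columns of any $N\times N$ matrix of rank $r$ from $N^{1+o(1)}r$ entries, times a factor that grows with the required accuracy. Applied to an unfolding, this needs $n^{\lceil d/2\rceil+o(1)}$ entries, which is more than $n^2$ when $d=3$. Their full recovery theorems assume quantitative regularity of the singular subspaces.

Our starting point is the work of Cai, Li and Li [1] on phase retrieval. They choose the metric on low-rank matrices so that the truncated measurement operator becomes nearly isometric, and they obtain a contraction factor close to zero. They also propose extending such metrics to completion problems. For entry sampling no single metric can serve all low-rank tensors, which raises the following question.

> *Can a metric be computed from the data so that entry sampling behaves like an isometry, whatever the unknown tensor is?*

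We show that it can. Full recovery needs some hypothesis, since a tensor with one nonzero entry has rank one. Ours involves only zero patterns.

**Definition 1.1.** A tensor $T$ is *$\gamma$-spread* if, for every $l$, every nonzero vector of $\mathcal U_l(T)$ has at least $\gamma n$ nonzero entries.

If the $n\times r$ factor matrices are in general position, meaning that any $r$ rows are independent, then one can take $\gamma=1-r/n$. A $\mu$-incoherent tensor is $1/(\mu r)$-spread, because its unit vectors satisfy $f_i^2\le\mu r/n$. Multiplying slices by arbitrary nonzero numbers does not change $\gamma$.

Our contributions are the following.

- *Convergence for every tensor.* With $O(r^{3d}n^{d/2}+r^{6d}n)$ entries, one sample works for all tensors of rank at most $r$. The iterates converge linearly outside a small fraction of the slices, without initialization or resampling (Theorems 3.1 and 3.2).
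- *Exact recovery.* For fixed $r$ and $\gamma$, any $\gamma$-spread rational tensor is recovered in polynomial time from $O(n^{d/2})$ entries (Theorem 3.3). To our knowledge this bound is new even for incoherent, well-conditioned tensors. For such tensors with growing rank, earlier results have smaller powers of $r$.
- *Fewer entries.* Exact recovery is possible from $n^{1+(d/2-1)(1-\kappa)}\operatorname{polylog}n$ entries in time $\exp(n^\kappa\operatorname{polylog}n)$, and from $O(n\log n)$ entries in exponential time (Theorem 3.4).

Several ingredients are known. Recovering most of the object first and then repairing it is the strategy of [12]. Coherence-reducing weights are due to Cohen et al. [13], and the atomic norm below appears in [14]. Pairs of entries on a common fiber underlie the spectral methods of [6, 15, 16] and the wedge sampling of [17]. The repair step uses a cross formula as in [18]. The main new ingredient is a convex potential that selects the metric, keeps the rank bounded and pays for all the reweighting (Lemma 4.4 and Section 5.2).

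Section 2 introduces the metrics. Section 3 gives the algorithms and guarantees. Section 4 collects supporting lemmas, Section 5 proves the theorems, and Section 6 concludes.

**Notation.** Constants $C_d$ depend only on $d$. We write $\operatorname{av}F$ for the uniform average of $F$, and $\pi[F]$ for its integral against a measure $\pi$. Products of tensors are entrywise. For tensors and vectors, $\langle X,Y\rangle=\operatorname{av}(XY)$ and $\|X\|^2=\langle X,X\rangle$. The singular values of $n^{-d/2}$ times the mode-$l$ unfolding are $\sigma_{l,1}(X)\ge\sigma_{l,2}(X)\ge\cdots$, padded with zeros. Thus $\sum_j\sigma_{l,j}(X)^2=\|X\|^2$.

The *slice* $(l,i)$ is the set $\{\omega:\omega_l=i\}$. A *box* is a set $B=I_1\times\cdots\times I_d$. We put $X_B=X\mathbf 1_B$ and $\operatorname{def}B=\frac1n\sum_l(n-|I_l|)$. For a tensor of any order,
$$\|X\|_{\rm at}=\inf\Big\{\sum_a\prod_l\|f_{a,l}\|_\infty:\ X=\sum_a\bigotimes_l f_{a,l}\Big\}.$$
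This norm satisfies $\|XY\|_{\rm at}\le\|X\|_{\rm at}\|Y\|_{\rm at}$. If $p_1+\dots+p_b\le p$, then independent samples of rates $p_1,\dots,p_b$ can be drawn inside $\Omega$ using extra randomness. We call this *splitting* the sample.

## 2 Weighted Metrics for Entry Sampling

### 2.1 The canonical metric

A nonnegative measure $\pi$ on $[n]^d$, or on $[n]^{d+1}$, has *discrepancy at most $\lambda$* if
$$|\pi[F]-\operatorname{av}F|\le\lambda\|F\|_{\rm at}\quad\text{for all }F .$$
By multilinearity it suffices to check tensor products of sign vectors. We use measures supported on $\Omega$, so that $\|X\|_\pi^2:=\pi[X^2]$ is observable. Then
$$\big|\,\|X\|_\pi^2-\|X\|^2\big|\le\lambda\|X\|_{\rm at}^2. \tag{1}$$

This is a near isometry only when $\|X\|_{\rm at}$ is comparable to $\|X\|$. For example, the tensor $f^{\otimes d}$ with $f_i=2^{-i}$ has rank one and is $1$-spread, but a sparse sample sees almost none of its norm.

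### 2.2 Slice weights

A *weight vector* $x\ge0$ assigns a number $x_{l,i}$ to each slice. Define
$$(\mathcal W_xX)(\omega)=e^{-\sum_lx_{l,\omega_l}}X(\omega),\qquad \|X\|_x=\|\mathcal W_xX\|,\qquad |x|=\frac1n\sum_{l,i}x_{l,i}.$$
As in [1], $\|X\|_x^2$ is the expected squared size of the measurements, here of the reweighted ones. The map $\mathcal W_x$ increases neither the rank nor any norm used in this paper.

Adding $c$ to all weights of one mode shrinks every tensor by $e^{-c}$ at cost $|x|=c$, which is no progress. Progress means shrinking the residual by a constant factor at a much smaller cost. We measure the residual by its largest observed slice energy,
$$\|X\|_{\rm sl}^2=\max_{\text{slices }s}\ n\,\pi[\mathbf 1_sX^2].$$

### 2.3 Coarse solvers

Let $\nu\in(0,1)$ be the desired contraction factor, and let $\alpha\in(0,1)$ bound the deficiency of the box on which we ask for convergence. Set
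$$\rho=\frac\nu2,\quad \beta=\frac{\alpha}{9d},\quad \delta=\frac{\rho\sqrt\beta}{130d},\quad \epsilon=\frac{\delta^4}{81d^8r},\quad \Lambda=2\Big(\frac{10dr}{\epsilon}\Big)^{d/2}(10r)^{\frac{d-1}2},\quad \lambda=\frac{\epsilon}{\Lambda^2}.$$
Then $1/\lambda=C_dK$, where
$$K=r^{3d}(\alpha\nu^2)^{-2d-2}. \tag{2}$$

**Definition 2.1.** Let $\pi$ be a measure on $\Omega$ of discrepancy at most $\lambda$. A *coarse solver* is a map $\mathcal S$ on tensors that reads only the entries in $\Omega$ and satisfies $\|\mathcal S(R)-R_B\|\le\delta$ whenever
$$\operatorname{rank}R\le4r,\qquad\|R\|_{\rm sl}\le1,\qquad\operatorname{def}B\le\epsilon,\qquad\|R_B\|_{\rm at}\le\Lambda. \tag{3}$$

The solver is not told $B$. It only has to complete a bounded tensor to a fixed accuracy. The next section turns any coarse solver into a linearly convergent method for arbitrary low-rank tensors.

## 3 Weighted Projected Descent

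### 3.1 The algorithms

Let $\mathcal H_k$ be the truncated higher-order SVD, which projects each mode onto its $k$ leading left singular vectors. By [19],
$$\|X-\mathcal H_kX\|^2\le\sum_l\sum_{j>k}\sigma_{l,j}(X)^2. \tag{4}$$
The metric is selected with the potential
$$\varphi_\tau(X)=\frac1r\sum_{l=1}^d\sum_{j=1}^{3r}\log^+\frac{\sqrt r\,\sigma_{l,j}(X)}{\tau},\qquad \log^+=\max(\log,0).$$

**Algorithm 1 (Weighted projected descent).** Choose $\theta_0>0$ with $\theta_0\ge\|T\|_{\rm sl}$. Put $\theta_t=\rho^t\theta_0$, $\tau_t=20\delta\theta_t$, $Z_0=0$ and $x_0=0$. For $t=0,1,\dots$:

1. Set $Y_t=Z_t+\theta_t\mathcal W_{x_t}^{-1}\mathcal S\big(\theta_t^{-1}\mathcal W_{x_t}(T-Z_t)\big)$.
2. Let $y_t$ minimize $\varphi_{\tau_t}(\mathcal W_yY_t)+|y|/(4\epsilon)$ over $y\ge x_t$, up to an additive error $1/4$.
3. Set $Z_{t+1}=\mathcal W_{y_t}^{-1}\mathcal H_{3r}(\mathcal W_{y_t}Y_t)$.
4. Let $x_{t+1}$ minimize $|x|$, up to an additive error $\beta$, subject to $x\ge y_t$ and $\|\mathcal W_x(T-Z_{t+1})\|_{\rm sl}\le\theta_{t+1}$.

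Lines 2 and 4 are convex programs in $dn$ variables. Line 4 is always feasible, because one can raise all weights of one mode.

We next construct a polynomial-time coarse solver. A *mode-$l$ wedge* is an ordered pair $(\omega,\omega')$ of positions that agree outside coordinate $l$. Writing $i=\omega_l$ and $i'=\omega'_l$, we regard it as a point of $[n]^{d+1}$. A *wedge system* consists of measures $\pi_1,\dots,\pi_d$ of discrepancy at most $\lambda$, where $\pi_l$ is supported on mode-$l$ wedges with both ends in $\Omega$.

Given a wedge system, let $\pi$ be the average of the $2d$ marginals of $\omega$ and $\omega'$. Then $\pi$ has discrepancy at most $\lambda$, and every marginal is at most $2d\pi$.

**Algorithm 2 (Wedge solver).** Put $h=\sqrt{r/\epsilon}$ and $\mathcal Q=\{Q:0\preceq Q\preceq I,\ Q_{ii}\le h/n\ \text{for all }i\}$. On input $R$:

1. For each $l$, let $Q_l$ maximize $F_l(Q)=\pi_l\big[nQ_{ii'}R(\omega)R(\omega')\big]$ over $\mathcal Q$, up to an additive error $h\epsilon$.
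2. Return $(Q_1\otimes\cdots\otimes Q_d)\,G$, where $G(\omega)=n^d\pi(\{\omega\})R(\omega)$.

Here $G$ is the gradient of $\frac12\|R\|_\pi^2$. With this solver, line 1 of Algorithm 1 is a filtered gradient step in the metric $\|\cdot\|_{x_t}$.

### 3.2 Recovery Guarantee

The first theorem is deterministic.

**Theorem 3.1 (Global convergence).** *Let $\pi$ have discrepancy at most $\lambda$, and let $\mathcal S$ be a coarse solver. For every $T$ of rank at most $r$ and every $t\ge1$, there is a box $B$ with $\operatorname{def}B\le\alpha$ such that*
$$\|(Z_t-T)_B\|\le2\nu^t\theta_0 .$$

**Theorem 3.2 (Random entries).** *Let $K$ be as in (2), and let $m\ge C_d(Kn^{d/2}+K^2n)$. With probability at least $1-e^{-n}$, the construction of Lemma 4.5 yields a wedge system, and Algorithm 2 is a coarse solver. On this event, Theorem 3.1 applies to all tensors of rank at most $r$ simultaneously.*

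Say that $T$ has *bit size $L$* if its entries are fractions whose numerators and denominators are at most $2^L$ in absolute value. The algorithms below are given $r$, $\gamma$, $L$ and $p$.

**Theorem 3.3 (Exact recovery).** *Let $T$ be any $\gamma$-spread tensor of rank at most $r$ and bit size $L$. Put $K_0=r^{3d}\gamma^{-2d-2}$. If*
$$m\ge C_d\big(K_0\,n^{d/2}+K_0^2\,n\big),$$
*then a randomized algorithm returns $T$ in time $\mathrm{poly}(n,L)$ with probability at least $1-1/n$.*

**Theorem 3.4 (Fewer entries).** *Fix $d,r,\gamma$ and $\kappa\in(0,1)$. There is a constant $c$ such that, for large $n$, any $T$ as in Theorem 3.3 is recovered exactly with probability at least $0.99$*

*(i) in time $\exp(n^\kappa\log^cn)\,\mathrm{poly}(L)$, if $m\ge n^{1+(d/2-1)(1-\kappa)}\log^cn$;*

*(ii) in time $2^{O(n)}\mathrm{poly}(L)$, if $m\ge cn\log n$.*

The sample size in (ii) has the optimal order, since every slice must be observed.

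## 4 Supporting Lemmas

### 4.1 Relationships between norms

**Lemma 4.1.** *Let $\operatorname{rank}X\le10r$.*

*(a) There is $x\ge0$ with $|x|\le\epsilon$ and $\|\mathcal W_xX\|_{\rm at}\le\frac\Lambda2\|X\|$.*

*(b) There is $x$ with coordinates in $[0,\infty]$, at most $\epsilon n$ of them nonzero, such that $\|\mathcal W_xX\|_{\rm at}\le\frac\Lambda2\|\mathcal W_xX\|$.*

*Proof.* Put $k=10r$ and $M=dk/\epsilon$, so that $\Lambda/2=M^{d/2}k^{(d-1)/2}$. Choose an orthonormal basis $(f_{l,a})_a$ of each $\mathcal U_l(X)$. Then
$$X=\sum_{a=(a_2,\dots,a_d)}g_a\otimes f_{2,a_2}\otimes\cdots\otimes f_{d,a_d},\qquad g_a\in\mathcal U_1(X),\qquad\sum_a\|g_a\|^2=\|X\|^2 .$$
There are at most $k^{d-1}$ terms. By Cauchy–Schwarz, $\|\mathcal W_xX\|_{\rm at}\le\frac\Lambda2\|X\|$ holds as soon as
$$e^{-2x_{l,i}}f(i)^2\le M\|f\|^2\quad\text{for all }l,\ i\text{ and }f\in\mathcal U_l(X). \tag{5}$$

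(a) Let $\ell_{l,i}=\sum_af_{l,a}(i)^2$ and $x_{l,i}=\frac12\log^+(\ell_{l,i}/M)$. Then (5) holds. Since $x_{l,i}\le\ell_{l,i}/M$ and $\operatorname{av}_i\ell_{l,i}\le k$, we get $|x|\le dk/M=\epsilon$.

(b) We use the reweighting of [13] and include a proof. Fix $l$, and let $u_1,\dots,u_n$ be the rows of a basis matrix of $\mathcal U_l(X)$. For $\zeta>0$, put $S=\zeta I+\sum_iw_iu_iu_i^\top$ and minimize
$$\log\det S-\frac Mn\sum_i\log w_i\quad\text{over }w\in(0,1]^n.$$
A minimizer exists. It satisfies $w_iu_i^\top S^{-1}u_i\le M/n$, with equality when $w_i<1$. These numbers sum to at most $k$, so at most $\epsilon n/d$ of the $w_i$ differ from $1$. Moreover $w_iu_iu_i^\top\preceq\frac MnS$.

Let $\zeta\to0$ along a subsequence on which $w$ converges, and define $e^{-2x_{l,i}}=\lim w_i$. Both properties pass to the limit. The second says that every $f$ in the reweighted mode space satisfies $f(i)^2\le M\|f\|^2$. So (5) holds for the tensor $\mathcal W_xX$ with zero weights. ∎

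**Lemma 4.2.** *Let $X$ be any tensor.*

*(a) $\|X\|_\pi\le\|X\|_{\rm sl}$, and $\|X-X_B\|_\pi^2\le\operatorname{def}(B)\,\|X\|_{\rm sl}^2$ for every box $B$.*

*(b) There is $x\ge0$ with $|x|\le\beta$ and $\|\mathcal W_xX\|_{\rm sl}\le\sqrt{d/\beta}\,\|X\|_\pi$.*

*Proof.* For (a), sum the slice energies over one mode, or over the slices missing from $B$. For (b), we may assume $\|X\|_\pi=1$. The numbers $\ell_s=n\pi[\mathbf 1_sX^2]$ sum to $dn$, and $x_s=\frac12\log^+(\beta\ell_s/d)$ has both properties. ∎

### 4.2 Singular values under reweighting

For a fixed mode $l$ and $k\le3r$, write
$$P_j(X)=\prod_{a\le j}\frac{\sqrt r\,\sigma_{l,a}(X)}\tau,\qquad \psi_k(X)=\frac1r\sum_{j\le k}\log^+\frac{\sqrt r\,\sigma_{l,j}(X)}\tau=\frac1r\max_{0\le j\le k}\log P_j(X).$$
The potential $\varphi_\tau$ is the sum of $\psi_{3r}$ over the modes. Up to a constant factor, $P_j$ is the operator norm of the $j$-th compound matrix of the unfolding, that is, its matrix of $j\times j$ minors.

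**Lemma 4.3.** *The function $x\mapsto\psi_k(\mathcal W_xX)$ is convex and nonincreasing in each coordinate. Moreover,*
$$|\psi_k(X)-\psi_k(X')|\le\frac2\tau\|X-X'\|,\qquad\varphi_{\rho\tau}\le\varphi_\tau+3d\log\frac1\rho .$$

*Proof.* Reweighting multiplies the unfolding on both sides by diagonal contractions, which gives monotonicity.

The compound matrix has the form $e^{-D}Ne^{-D'}$, where $D$ and $D'$ are diagonal and linear in $x$. Adding an imaginary vector to $x$ does not change its norm. By the three-lines theorem, the logarithm of its norm is convex in $x$. A maximum of convex functions is convex.

Mirsky's inequality $\sum_j(\sigma_{l,j}(X)-\sigma_{l,j}(X'))^2\le\|X-X'\|^2$ and Cauchy–Schwarz give the Lipschitz constant $\sqrt3/\tau$. The last inequality holds term by term. ∎

The next lemma shows that excess rank caused by a few slices can always be traded for a drop in the potential.

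**Lemma 4.4.** *Let $B$ be a box. Let $u$ equal $\log2$ on the slices missing from $B$, and $0$ on the others. Suppose that $\operatorname{rank}X^\circ_B\le r$ and $\|X-X^\circ\|\le\tau/20$. If $\sqrt r\,\sigma_{l,3r}(X)\ge2\tau$ for some $l$, then*
$$\varphi_\tau(\mathcal W_uX)\le\varphi_\tau(X)-\log2+\tfrac15 .$$

*Proof.* The other modes do not increase, so consider mode $l$. Let $A$ be the unfolding of $X^\circ$. The box selects a submatrix of rank at most $r$. Call the remaining rows and columns *bad*. For $z\in\mathbb C$, let $A(z)$ be obtained from $A$ by multiplying every bad row and every bad column by $z$.

Consider a $j\times j$ minor that uses $b$ bad rows and columns in total. It is multiplied by $z^b$. It vanishes when $b<j-r$, because its submatrix has rank at most $r+b$. Hence, for $j\ge r$, the $j$-th compound of $A(z)$ divided by $z^{j-r}$ is a matrix polynomial.

On $|z|=1$, its norm equals that of the compound of $A$. The maximum principle bounds it at $z=1/2$. The unfolding of $\mathcal W_uX^\circ$ is $A(1/2)$ times a diagonal contraction. Therefore
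$$P_j(\mathcal W_uX^\circ)\le2^{-(j-r)}P_j(X^\circ)\qquad(j\ge r).$$
Use this for $j>2r$, and use monotonicity for $j\le2r$. We obtain
$$\psi_{3r}(\mathcal W_uX^\circ)\le\max\{\psi_{2r}(X^\circ),\ \psi_{3r}(X^\circ)-\log2\}.$$
By Lemma 4.3, replacing $X^\circ$ by $X$ changes each side by at most $1/10$. Finally, the hypothesis on $\sigma_{l,3r}(X)$ gives $\psi_{2r}(X)\le\psi_{3r}(X)-\log2$. ∎

### 4.3 Concentration Inequalities

**Lemma 4.5.** *If $m\ge C_d(n^{d/2}/\lambda+n/\lambda^2)$, then a wedge system can be extracted from $\Omega$ with probability at least $1-e^{-n}$.*

*Proof.* Let $b=\lceil np\rceil$. Split off $b$ pairs of independent samples, each sample having rate $p'=p/(2b)\le1/(2n)$. Fix $l$. For each pair, and each mode-$l$ fiber that meets both samples of the pair, choose one uniformly random point of each sample on that fiber. This gives a wedge whose indices $i,i'$ are independent and uniform.

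A fiber meets both samples with probability $q=(1-(1-p')^n)^2\ge(np'/2)^2$. Let $\pi_l$ give mass $1/N$ to each chosen wedge, where
$$N=bqn^{d-1}\ge\tfrac1{32}\min\{p^2n^{d+1},\,pn^d\}\ge C'_d\,n/\lambda^2 .$$
Here $C'_d$ can be made as large as we wish.

Let $F$ be a tensor product of $d+1$ sign vectors. Then $N\pi_l[F]$ is a sum of independent variables bounded by $1$, with mean $N\operatorname{av}F$ and total variance at most $N$. Bernstein's inequality gives
$$\mathbb P\big(|\pi_l[F]-\operatorname{av}F|>\lambda\big)\le2e^{-\lambda^2N/4}.$$
A union bound over the $d\,2^{(d+1)n}$ choices of $l$ and $F$ finishes the proof. ∎

## 5 Proofs of the Main Results

### 5.1 Key Ingredients

The first proposition is the counterpart of the restricted near isometry in [1].

**Proposition 5.1 (Near isometry in a weighted metric).** *Let $\pi$ have discrepancy at most $\lambda$, and let $\operatorname{rank}X\le10r$. The weights $x$ of Lemma 4.1(b) satisfy*
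$$(1-\epsilon)\|X\|_x^2\le\|\mathcal W_xX\|_\pi^2\le(1+\epsilon)\|X\|_x^2 .$$
*Consequently, some box $B$ with $\operatorname{def}B\le\epsilon$ satisfies $\|X_B\|\le2\|X\|_\pi$ and $\|X_B\|_{\rm at}\le\Lambda\|X\|_\pi$.*

*Proof.* The first claim follows from (1), Lemma 4.1(b) and $\lambda\Lambda^2=\epsilon$. It implies $\|X\|_x\le2\|X\|_\pi$. Let $B$ consist of the slices on which $x$ vanishes. Then $X_B=(\mathcal W_xX)_B$, and both bounds follow. ∎

These weights depend on unobserved entries, so Algorithm 1 cannot use them. The analysis uses only the existence of the box.

**Proposition 5.2.** *For any wedge system, Algorithm 2 is a coarse solver, with error at most $\frac79\delta$.*

*Proof.* Let $R$ and $B=I_1\times\cdots\times I_d$ satisfy (3), and put $X=R_B$. Lemma 4.2(a) and (1) give
$$\|R-X\|_\pi^2\le\epsilon,\qquad\|X\|^2\le1+\epsilon\le2 .$$
For $Q\in\mathcal Q$, the matrix $nQ$ is a Gram matrix of vectors of squared length at most $h$. Hence $|nQ_{ii'}|\le h$. Grothendieck's inequality, whose constant is less than $2$ [20], gives $\|nQ\|_{\rm at}\le2h$. Fix $l$, and let $QX$ denote the action of $Q$ on mode $l$.

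*The objective is accurate.* The uniform average of $nQ_{ii'}X(\omega)X(\omega')$ over wedges is $\langle X,QX\rangle$. Its $\pi_l$-integral differs from this by at most $2h\lambda\Lambda^2=2h\epsilon$.

Put $\chi=1-\mathbf 1_B(\omega)\mathbf 1_B(\omega')$. Then
$$R(\omega)R(\omega')-X(\omega)X(\omega')=\chi R(\omega)R(\omega'),$$
$$\chi R(\omega)^2=(R-X)(\omega)^2+X(\omega)^2\,\mathbf 1\{i'\notin I_l\}.$$
In the second line, the first term on the right has $\pi_l$-integral at most $2d\epsilon$. The second has integral at most $\epsilon\|X\|^2+\lambda\Lambda^2\le3\epsilon$. The same bounds hold with $\omega$ and $\omega'$ exchanged. By Cauchy–Schwarz,
$$|F_l(Q)-\langle X,QX\rangle|\le(2d+5)h\epsilon\le4dh\epsilon\qquad(Q\in\mathcal Q). \tag{6}$$

*A good feasible point exists.* Let $\Pi$ be the orthogonal projection onto $\mathcal U_l(X)$. Let $D$ be the coordinate projection onto the indices with $\Pi_{ii}\le h/n$. Then $Q^*=D\Pi D\in\mathcal Q$, and $D$ omits at most $4rn/h$ indices. By (1) and Lemma 4.2(a), $\|(I-D)X\|^2\le4r/h+\epsilon$. Since $\Pi X=X$,
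$$\langle X,Q^*X\rangle=\|\Pi DX\|^2\ge2\langle X,\Pi DX\rangle-\|X\|^2=\|X\|^2-2\|(I-D)X\|^2 .$$
Together with (6) and the choice of $Q_l$, this gives
$$\|X-Q_lX\|^2\le\langle X,(I-Q_l)X\rangle\le\frac{8r}h+2\epsilon+(8d+1)h\epsilon\le12d\sqrt{r\epsilon}.$$
Let $\mathbf Q=Q_1\otimes\cdots\otimes Q_d$. Each factor is a contraction, so telescoping yields
$$\|X-\mathbf QX\|\le d\sqrt{12d}\,(r\epsilon)^{1/4}.$$

*The filtered gradient is accurate.* Let $\|H\|\le1$. Expanding each $nQ_l$ in rank-one sign matrices shows that $\|\mathbf QH\|_{\rm at}\le(2h)^d\le\Lambda$. By (1), $\|\mathbf QH\|_\pi^2\le2$. Hence
$$\langle H,\mathbf QG-\mathbf QX\rangle=\pi[(\mathbf QH)(R-X)]+(\pi-\operatorname{av})[(\mathbf QH)X]\le\sqrt{2\epsilon}+\epsilon\le3\sqrt\epsilon .$$
Altogether,
$$\|\mathbf QG-X\|\le\big(d\sqrt{12d}+3\big)(r\epsilon)^{1/4}\le\tfrac73d^2(r\epsilon)^{1/4}=\tfrac79\delta .\qquad∎$$

**Proposition 5.3 (Repair).** *Let $T$ be a $\gamma$-spread rational tensor of rank at most $r$. Suppose that a given rational tensor $\widehat T$ agrees with $T$ on an unknown box of deficiency at most $\gamma/(2d)$. From an independent sample of expected size $m\ge C_dr^d\gamma^{-2d}n\log n$, one can compute $T$ in polynomial time with probability at least $1-n^{-2}$.*

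*Proof.* Since $m\le n^d$, we may assume that $n$ is large. Split the sample into two halves. Call a position *wrong* if $\widehat T$ and $T$ differ there.

*Cleaning.* Start with the full box. While the current box contains a wrong position from the first half, delete the $d$ slices through that position. Each round deletes a slice missing from the unknown box. The final box $B=I_1\times\cdots\times I_d$ therefore has deficiency at most $\gamma/2$. It follows that $|B|\ge n^d/2$, and that every nonzero vector of $\mathcal U_l(T)$ has at least $\gamma n/2$ nonzero entries in $I_l$.

If a fixed box has more than $2(d+1)n/p$ wrong positions, then the first half misses all of them with probability at most $e^{-(d+1)n}$. There are at most $2^{dn}$ boxes. So, except with probability $e^{-n}$, the fraction of wrong positions in $B$ is at most $\zeta=4(d+1)n/m$. Condition on this event.

*The core and most factor rows.* Write $T=(U_1\otimes\cdots\otimes U_d)\,C$, where the $r_l$ columns of $U_l$ form a basis of $\mathcal U_l(T)$. Every unfolding of the core $C$ has full row rank.

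Let $H_l$ consist of $s=\lceil100dr/\gamma\rceil$ independent uniform elements of $I_l$. Call a slice $(l,i)$ with $i\in I_l$ *false* if it contains a wrong position whose other coordinates lie in the sets $H_{l'}$. When $C_d$ is large, each of the following events fails with probability at most $1/50$.

- For every $l$, the rows of $U_l$ indexed by $H_l$ span $\mathbb R^{r_l}$. Indeed, each draw raises the dimension with probability at least $\gamma/2$ until it is full, and Markov's inequality applies to the number of draws needed.
- The set $H_1\times\cdots\times H_d$ contains no wrong position. The failure probability is at most $s^d\zeta$.
- There are at most $50ds^{d-1}\zeta n$ false slices. This is again Markov's inequality.

Suppose that all three hold. In each mode, choose $H'_l\subset H_l$ to index a basis of the slices of $T$ restricted to $\prod_lH_l$. By the first event, the rows of $U_l$ in $H_l'$ form a basis of $\mathbb R^{r_l}$. After a change of basis they form the identity matrix. Then $C$ is the restriction of $T$ to $\prod_lH'_l$, which is known.

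Now restrict the slice $(l,i)$ of $T$ to the sets $H'_{l'}$, $l'\ne l$. Row $i$ of $U_l$ is the unique coefficient vector expressing this restriction in the mode-$l$ slices of $C$. Solving the same system with $\widehat T$ gives the correct row for every slice of $B$ that is not false. If a system is inconsistent, we use the zero row.

*All factor rows.* Fix any slice $(l,i)$. For $J\in\prod_{l'\ne l}I_{l'}$, we have
$$T(i,J)=U_l[i]\cdot c_J, \tag{7}$$
where $c_J$ is the contraction of $C$ with the factor rows indexed by $J$. We know $c_J$ unless $J$ meets a false slice.

For $v\ne0$, the function $J\mapsto v\cdot c_J$ comes from a nonzero element of $\bigotimes_{l'\ne l}\mathcal U_{l'}(T)$. It is nonzero for at least $(\gamma n/2)^{d-1}$ admissible $J$. To see this, note that one nonzero fiber yields $\gamma n/2$ nonzero slices with indices in the box, and induct on the order.

Split the second half into $g=\lceil100\log n\rceil$ groups. Each group consists of $20r$ independent samples of rate $(2/(\gamma n))^{d-1}$. The hypothesis on $m$ allows this. Within a group, each sample raises the dimension of the span of the sampled $c_J$ with probability at least $1/2$, until it is full. So these vectors span with probability at least $9/10$. The probability that one of the sampled $J$ meets a false slice is at most
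$$20r(2/\gamma)^{d-1}\cdot50ds^{d-1}\zeta\le1/10 .$$
Each group therefore finds $U_l[i]$ from (7) with probability at least $4/5$. By Hoeffding's inequality, the majority is correct except with probability $n^{-18}$. A union bound covers all slices.

Finally, repeat the choice of the sets $H_l$ independently $g$ times, and return the tensor produced most often. Hoeffding's inequality and a union bound give the claim. ∎

### 5.2 Proof of Theorem 3.1

Put $R_t=T-Z_t$. By construction, $\operatorname{rank}R_t\le4r$ and $\|\mathcal W_{x_t}R_t\|_{\rm sl}\le\theta_t$. The task is to show that the weights grow slowly.

*Step 1: the update.* Apply Proposition 5.1 to $\theta_t^{-1}\mathcal W_{x_t}R_t$. We obtain a box $B_t$ for which (3) holds and
$$\|(R_t)_{B_t}\|_{x_t}\le2\theta_t. \tag{8}$$
Define $Y_t^\circ=Z_t+(R_t)_{B_t}$. This tensor equals $T$ on $B_t$ and has rank at most $7r$. Definition 2.1 and monotonicity give
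$$\|Y_t-Y_t^\circ\|_x\le\delta\theta_t\quad\text{for all }x\ge x_t,\qquad\|Y_t-Z_t\|_{x_t}\le3\theta_t. \tag{9}$$

*Step 2: the truncation.* We claim that $\sqrt r\,\sigma_{l,3r}(\mathcal W_{y_t}Y_t)<2\tau_t$ for every $l$. Suppose not. Since $\delta\theta_t=\tau_t/20$, Lemma 4.4 applies to $\mathcal W_{y_t}Y_t$, $\mathcal W_{y_t}Y_t^\circ$ and $B_t$. Its weight vector has $|u|\le\epsilon\log2$. Passing from $y_t$ to $y_t+u$ then lowers the objective of line 2 by at least
$$\log2-\tfrac15-\tfrac14\log2>\tfrac14 .$$
This contradicts the choice of $y_t$.

In each mode, the squared singular values with indices $3r<j\le7r$ therefore sum to at most $16\tau_t^2$. Those with $j>7r$ sum to at most $\delta^2\theta_t^2$, by (9). So (4) bounds the truncation error by $81\sqrt d\,\delta\theta_t$. To leave room for rounding, we use only
$$\|Y_t-Z_{t+1}\|_{y_t}\le90\sqrt d\,\delta\theta_t\le\theta_{t+1}. \tag{10}$$

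*Step 3: the cost of line 4.* Decompose
$$R_{t+1}=\big(R_t-(R_t)_{B_t}\big)+E,\qquad E=Y_t^\circ-Z_{t+1}.$$
By Lemma 4.2(a), the first term has $\pi$-norm at most $\sqrt\epsilon\,\theta_t$ under any weights $x\ge x_t$.

The tensor $E$ has rank at most $10r$, and $\|E\|_{y_t}\le91\sqrt d\,\delta\theta_t$. By Lemma 4.1(a) and (1), there is $v\ge0$ with $|v|\le\epsilon$ and $\|\mathcal W_{y_t+v}E\|_\pi\le\sqrt2\,\|E\|_{y_t}$. Since $\sqrt\epsilon\le\delta$, it follows that
$$\|\mathcal W_{y_t+v}R_{t+1}\|_\pi\le130\sqrt d\,\delta\theta_t .$$
Lemma 4.2(b) now gives $v'\ge0$ with $|v'|\le\beta$ and
$$\|\mathcal W_{y_t+v+v'}R_{t+1}\|_{\rm sl}\le\frac{130d\,\delta}{\sqrt\beta}\,\theta_t=\theta_{t+1}.$$
Thus $y_t+v+v'$ is feasible in line 4. As $\epsilon\le\beta$, we conclude that
$$|x_{t+1}|\le|y_t|+3\beta. \tag{11}$$

*Step 4: the total cost.* Let $\Psi_t=\varphi_{\tau_t}(\mathcal W_{y_t}Y_t)+|y_t|/(4\epsilon)$. By (9) at time $t+1$ and by (10), $\|Y_{t+1}-Y_t\|_{x_{t+1}}\le4\theta_{t+1}$. Lemma 4.3 gives
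$$\varphi_{\tau_{t+1}}(\mathcal W_{x_{t+1}}Y_{t+1})\le\varphi_{\tau_t}(\mathcal W_{y_t}Y_t)+\frac{2d\rho}{5\delta}+3d\log\frac1\rho .$$
The last two terms sum to at most $d/\delta-1/4$. The point $x_{t+1}$ is admissible in line 2 at time $t+1$. Hence (11) yields
$$\Psi_{t+1}\le\Psi_t+\frac d\delta+\frac{3\beta}{4\epsilon}.$$
In the same way, $\|Y_0\|\le3\theta_0$ gives $\Psi_0\le d/\delta$.

Now $4\epsilon d/\delta\le4d\delta^3\le\beta$, and the potential is nonnegative. Therefore
$$|y_t|\le4\epsilon\Psi_t\le(4t+1)\beta,\qquad|x_t|\le4t\beta. \tag{12}$$

*Step 5: removing the weights.* By (12), at most $8d\beta n$ coordinates of $x_t$ exceed $t/(2d)$. Delete these slices from $B_t$. The resulting box $B$ has deficiency at most $\epsilon+8d\beta\le\alpha$. On $B$, the map $\mathcal W_{x_t}$ multiplies each entry by at least $e^{-t/2}$. By (8),
$$\|(R_t)_B\|\le2e^{t/2}\rho^t\theta_0\le2\nu^t\theta_0 .\qquad∎$$

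### 5.3 Proofs of Theorems 3.2–3.4

*Proof of Theorem 3.2.* Combine Lemma 4.5 and Proposition 5.2. The event of Lemma 4.5 does not involve $T$. ∎

*Proof of Theorem 3.3.* Split the sample into two halves. On the first, run Algorithm 1 with Algorithm 2 as its solver. Take $\nu=1/2$, $\alpha=\gamma/(2d)$ and $\theta_0=2^{L+1}n$. This $\theta_0$ is admissible because $\pi$ has total mass at most $2$. Also $K\le C_dK_0$.

By Theorem 3.2, every entry of $Z_t-T$ on some box of deficiency at most $\alpha$ is bounded by $2^{1-t}n^{d/2}\theta_0$. After $t=O(L+\log n)$ iterations, this is less than $2^{-2L-1}$. Round each entry of $Z_t$ to the nearest fraction with denominator at most $2^L$. The result agrees with $T$ on that box.

Proposition 5.3 now applies with the second half of the sample, since $n^{d/2}\ge n\log n$. The running time is verified in the Appendix. ∎

For Theorem 3.4 we use the following result of Raghavendra, Rao and Schramm [21]. In a random $d$-XOR instance on $N$ variables, each $d$-tuple is a clause independently with the same probability, and the right-hand sides are uniformly random. For fixed $d\ge3$, $\kappa\in(0,1)$ and $\eta>0$, there is a constant $c$ with this property. If the expected number of clauses is at least $N^{1+(d/2-1)(1-\kappa)}\log^cN$, then with probability $1-o(1)$ the sum-of-squares relaxation of degree $N^\kappa\log^cN$ has value at most $\frac12+\eta$.

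*Proof of Theorem 3.4.* We repeat the previous proof with a different coarse solver. The parameters $\epsilon,\Lambda,\lambda$ are now constants. Let $\Omega$ and $m$ refer to the first half of the sample, and let $\pi$ give mass $1/m$ to each point of $\Omega$.

Let $\mathcal K\subset[-1,1]^{[n]^d}$ be a symmetric convex set containing the unit ball of $\|\cdot\|_{\rm at}$. With independent uniform signs $\xi_\omega$, define
$$\mathfrak R=\frac1m\,\mathbb E\sup_{H\in\mathcal K}\sum_{\omega\in\Omega}\xi_\omega H(\omega).$$
Symmetrization and the contraction principle [22] give
$$\mathbb E\sup_{H\in\mathcal K}|\pi[H]-\operatorname{av}H|\le2\mathfrak R,\qquad\mathbb E\sup_{H\in\mathcal K}\big|\|H\|_\pi^2-\|H\|^2\big|\le8\mathfrak R .$$
Suppose that $\mathfrak R\le\lambda/2000$. Then, with probability at least $0.995$, both suprema are at most $\lambda$. In particular, $\pi$ has discrepancy at most $\lambda$.

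Let $\mathcal S(R)$ minimize $\|H-R\|_\pi$ over $H\in\Lambda\mathcal K$, up to an error $\sqrt\epsilon$. Under (3), the tensor $R_B$ is feasible and $\|R-R_B\|_\pi\le\sqrt\epsilon$. Thus $\|\mathcal S(R)-R_B\|_\pi\le3\sqrt\epsilon$. Since $\mathcal S(R)-R_B\in2\Lambda\mathcal K$,
$$\|\mathcal S(R)-R_B\|^2\le9\epsilon+4\Lambda^2\lambda=13\epsilon\le\delta^2/4 .$$
So $\mathcal S$ is a coarse solver. It remains to choose $\mathcal K$.

For (ii), take the atomic unit ball. It is the convex hull of at most $2^{dn}$ sign tensors. Hence $\mathfrak R\le\sqrt{2dn/m}\to0$, and one can optimize over it in time $2^{O(n)}$.

For (i), introduce $N=dn$ sign variables $z_{l,i}$. Let $\mathcal K$ consist of the tensors $\omega\mapsto\widetilde{\mathbb E}\prod_lz_{l,\omega_l}$, where $\widetilde{\mathbb E}$ ranges over pseudo-expectations of the degree above. This is the image of the feasible set of a semidefinite program of size $\exp(n^\kappa\operatorname{polylog}n)$. It is symmetric, because one can negate the variables of the first mode.

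Consider the random XOR instance on these variables with the same sampling rate. Its clauses that take one variable from each mode, in order, are distributed as $(\Omega,\xi)$. Averaging over the signs of the other clauses and using Jensen's inequality shows that they can only increase the expected supremum. The whole instance has at most $d^dm$ clauses in expectation. The quoted theorem therefore gives $\mathfrak R\le2\eta d^d+o(1)$. Choosing $\eta$ small completes the proof. ∎

## 6 Conclusions

For low-rank tensor completion, the near isometry sought in [1] can be obtained without incoherence, provided that the metric changes with the iterates. As a consequence, exact completion of spread tensors reduces to constant-accuracy completion of bounded tensors. For fixed rank this gives a polynomial-time algorithm with $O(n^{d/2})$ random entries.

Three questions remain. The factor $r^{3d}$ is unlikely to be optimal, especially for small CP rank. We have treated only noiseless entries, and we prove no computational lower bound for that setting. Finally, the algorithm is polynomial but is not designed for speed. It would be useful to replace its convex programs by explicit weight updates.

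## Appendix: Computational Complexity

We check that the first $t$ iterations in Theorem 3.3 take time $\mathrm{poly}(n,L,t)$. The hypothesis on $m$, together with $m\le n^d$, makes $1/\lambda$ polynomial in $n$. The bounds (12) also hold for exact minimizers. We may therefore confine lines 2 and 4 to weights with $|x|\le4t+4$, and abort if a step fails. All scale factors then lie between $2^{-\mathrm{poly}(n,L,t)}$ and $2^{\mathrm{poly}(n,L,t)}$.

*Line 1.* Algorithm 2 solves $d$ semidefinite programs of size $n$ to inverse polynomial accuracy. Proposition 5.2 leaves an error $2\delta/9$ for rounding.

*Line 2.* The objective is convex by Lemma 4.3. It has a polynomial Lipschitz constant, and it can be evaluated to any given precision in polynomial time. The ellipsoid method [23] applies.

*Line 3.* Store $Z_{t+1}$ as a rational core with rational factor matrices of at most $3r$ columns. The rank bound is then exact, and (10) allows for the numerical error.

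*Line 4.* Minimize the convex function
$$|x|+\log^+\big(\|\mathcal W_x(T-Z_{t+1})\|_{\rm sl}/\theta_{t+1}\big)$$
over $x\ge y_t$. Then add the value of the second term, rounded upward, to all weights of the first mode. This gives a feasible point whose cost equals the objective value up to rounding.

Every tolerance is met with polynomially many bits, and the iterates are rounded to that precision after each step. The final rounding uses continued fractions. Proposition 5.3 uses only exact linear algebra on rational matrices. In Theorem 3.4, only the cost of line 1 changes.
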